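# The Privacy Price of Local Compatibility on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extension of differentially private (DP) mechanisms on a graph of datasets whose edges carry their own privacy parameters. For two outputs, it is known that a mechanism prescribed on some datasets extends to the whole graph as soon as each pair of prescribed datasets does. We ask what such local tests guarantee for $k$ outputs, and we answer exactly. Suppose every $r$ prescribed datasets extend within the budget. The worst-case factor by which the budget must grow to extend all of them is $2$ when $2\le r<k$, and $2-2/k$ for every $r\ge k$. Thus testing $k$ datasets at a time improves the factor $2$ of the general extension theorem, and no larger fixed number improves it further. The upper bound comes from shortest paths and a new normalization map. The lower bounds hold for ordinary $\varepsilon$-DP on the Boolean hypercube.

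## I. Introduction

Differential privacy (DP) [1] limits how much the output distribution of a mechanism may change between neighboring datasets. The limit is set by a parameter $\varepsilon$. A common way to design a mechanism is to prescribe it on selected datasets, called *seeds*, and then extend it to the rest. The designer must then decide whether the prescribed distributions fit together.

Torkamani, Ebrahimi, Sadeghi, D'Oliveira and Médard [2], building on [3], settled this for binary queries. In their model, datasets are vertices of a graph and each edge has its own $\varepsilon$. They call a partial mechanism *compatible* if no seed violates the strongest DP condition induced by another seed. This test looks only at pairs, yet it guarantees an extension with no loss of privacy, and even an optimal one. Optimal binary extensions under $(\varepsilon,\delta)$-DP are treated in [4].

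For more outputs, two kinds of results are available. First, exact extensions are known under structural assumptions. Rainbow DP [5], [6] assumes homogeneous boundary values, and [7] gives conditions under which local extension steps can be assembled, with a construction for grids.

Second, Borgs, Chayes, Smith and Zadik [8] proved that every $\varepsilon$-DP mechanism on a subset of a metric space has a $2\varepsilon$-DP extension, for any output space. To our knowledge, this is the best general guarantee for three or more outputs, even when the seeds are compatible. It leaves open what the compatibility test of [2] is worth beyond the binary case, and whether testing triples or larger groups would restore exact extension.

This paper answers both questions. First, we show that if every $k$ seeds can be extended, then all seeds can be extended at $2-2/k$ times the budget. This is below the factor of [8] for every $k$. For $k=2$, our algorithm returns the optimal mechanism of [2]. Second, we show that testing fewer than $k$ seeds gives nothing better than $2$, and that testing any fixed larger number gives nothing better than $2-2/k$.

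The question is in the spirit of finiteness principles in Lipschitz analysis [9]. The constant $2-2/k$ is Bohnenblust's bound for linear projections onto hyperplanes [10], and our normalization is a nonlinear counterpart of the minimal projections of Blatter and Cheney [11]. Our hypercube examples use the graph covers of [12], [13]. The properties we need from these constructions are proved below.

Section II fixes notation and Section III introduces higher-order compatibility. Section IV states the results and explains the ideas. Section V contains the algorithm and the proofs.

## II. Privacy and Accuracy on Graphs

Let $\mathcal G(V,E)$ be a finite, simple, connected graph. Each edge $u\sim v$ has a budget $\varepsilon(u,v)=\varepsilon(v,u)\ge0$. We write $d(u,v)$ for the shortest-path distance with these edge lengths, and $\operatorname{dist}(u,v)$ for the distance with unit lengths.

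The outputs are $[k]=\{1,\dots,k\}$, with $k\ge2$. Let $\Delta$ be the set of probability vectors on $[k]$ with positive entries. Positivity is harmless: in a DP mechanism, an output with probability zero at one dataset has probability zero everywhere and can be discarded. On positive vectors, define the metric
$$D(w,w')=\max_i|\log w_i-\log w'_i|.$$

**Definition 1 (Heterogeneous DP [2]).** A mechanism $q:V\to\Delta$ is $\varepsilon(\cdot)$-DP if $D(q(u),q(v))\le\varepsilon(u,v)$ for every $u\sim v$. When the budget is constant, we say $\varepsilon$-DP.

**Definition 2 (Extension).** A *partial mechanism* is a map $p:S\to\Delta$ on a nonempty set $S\subseteq V$ of seeds. An *extension* of $p$ is a mechanism on $V$ that agrees with $p$ on $S$.

A query is a map $T:V\to[k]$. Its *boundary* $\partial_T(\mathcal G)$ consists of the endpoints of the edges across which $T$ changes. When discussing accuracy we assume, as in [2], that $S\supseteq\partial_T(\mathcal G)$. This does not restrict questions of existence, because a constant query has empty boundary.

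**Definition 3 (Forced error).** The error forced at $v$ by a single seed is
$$\operatorname{err}^*(v)=\max_{s\in S}\ \min\{1-q_{T(v)}(v):\ q\text{ is }\varepsilon(\cdot)\text{-DP},\ q(s)=p(s)\}.$$

Every $\varepsilon(\cdot)$-DP extension errs at $v$ with probability at least $\operatorname{err}^*(v)$. The quantity is defined even if no such extension exists.

## III. Higher-Order Compatibility

**Definition 4 ($r$-compatibility).** A partial mechanism is *$r$-compatible* if its restriction to each set of at most $r$ seeds has an $\varepsilon(\cdot)$-DP extension to $V$.

For $k=r=2$, this is equivalent to compatibility in [2]. In general, $2$-compatibility implies the hypothesis of [8], namely
$$D(p(s),p(s'))\le d(s,s')\qquad(s,s'\in S).\tag{1}$$

Pairs do not suffice for three outputs. Take a star with three leaves and $\varepsilon=\log2$. Prescribe $(1,4,4)/9$, $(4,1,4)/9$ and $(4,4,1)/9$ at the leaves. The first two are served by $(2,2,5)/9$ at the center, and the other pairs are symmetric. Together, however, the three leaves bound every probability at the center by $2/9$.

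**Definition 5 (Price of compatibility).** Let $C(k,r)$ be the infimum of the numbers $c\ge1$ such that, for all $\mathcal G$ and $\varepsilon(\cdot)$, every $r$-compatible partial mechanism with $k$ outputs has a $c\,\varepsilon(\cdot)$-DP extension.

In this notation, [2] gives $C(2,2)=1$ and [8] gives $C(k,2)\le2$.

## IV. Main Results

**Theorem 1.** *For all $k,r\ge2$,*
$$C(k,r)=\begin{cases}2,& r<k,\\[2pt] 2-\dfrac2k,& r\ge k,\end{cases}$$
*and the infimum is attained. For $k\ge3$ and $1\le c<C(k,r)$, there is an $r$-compatible partial mechanism on a hypercube $\{0,1\}^n$ with constant budget $\varepsilon$ that has no $c\varepsilon$-DP extension. If $r<k$, any $\varepsilon>0$ can be used. If $r\ge k$, any $\varepsilon>0$ below a threshold depending only on $k$ and $c$ can be used.*

For three outputs, pairs guarantee the factor $2$, triples guarantee $4/3$, and groups of any larger fixed size still guarantee only $4/3$. In particular, two outputs is the only case in which a bounded number of seeds always witnesses non-extendibility. The dimension $n$ in our examples grows rapidly with $r$, and we do not optimize it.

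The upper bound is constructive and comes with an accuracy guarantee.

**Theorem 2.** *Given $\mathcal G$, $\varepsilon(\cdot)$, $T$, and a partial mechanism $p$ on $S\supseteq\partial_T(\mathcal G)$, Algorithm 1 returns either a set of at most $k$ seeds on which $p$ has no $\varepsilon(\cdot)$-DP extension, or an extension $\tilde p$ such that:*

*(a) $\tilde p$ is $(2-2/k)\,\varepsilon(\cdot)$-DP;*

*(b) $D(\tilde p(u),\tilde p(v))\le\varepsilon(u,v)$ on every edge for which some output $j$ has $\tilde p_j(u),\tilde p_j(v)\ge1/2$;*

*(c) $\tilde p_i(v)\le\operatorname{err}^*(v)$ for every $v$ and every $i\ne T(v)$.*

For $k=2$, parts (a) and (c) say that $\tilde p$ is the optimal extension of [2]. For $k\ge3$, part (c) bounds the total error by $(k-1)\operatorname{err}^*(v)$. We do not claim that this error factor is optimal.

### A. Induced Upper Bounds

Group privacy bounds the probability of output $i$ at $v$ by
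$$U_i(v)=\min_{s\in S}e^{d(s,v)}p_i(s).\tag{2}$$
This is McShane's formula [14] applied to $\log p_i$. The mechanism of [8] divides $U(v)$ by its sum.

Each of the $k$ minima is attained at one seed. So $k$-compatibility supplies one more fact, namely $\sum_iU_i(v)\ge1$. Normalization then only has to *remove* mass.

### B. Removing the Excess Mass

Division by the sum changes every log-probability by the same amount. This is wasteful, because unlikely outputs are the most sensitive to the normalizing constant. We instead lower $\log p_i$ at a rate proportional to $1/(1-2p_i)$, which equalizes the worst-case sensitivities of the outputs. This amounts to subtracting a common constant from the numbers $\log p_i-2p_i$.

### C. Why Larger Tests Do Not Help

The lower bounds use three constructions.

- **The star:** A long-legged version of the example in Section III forces the factor $2$ when $r<k$.
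- **The histogram graph:** We prescribe seeds that force a factor close to $2-2/k$, although every tree mapped into the graph admits an extension with no loss.
- **The hypercube:** We unroll the short cycles of that graph and place the result in a hypercube. Any $r$ seeds can then be served through a tree, while the full obstruction survives by averaging.

## V. Technical Statements and Proofs

### A. The Normalization Map

**Lemma 1.** *If $p,p'\in\Delta$ and $p_j,p'_j\ge1/2$, then $D(p,p')=\max_{i\ne j}|\log p_i-\log p'_i|$.*

*Proof.* Put $\sigma=1-p_j$ and $\sigma'=1-p'_j$, and assume $\sigma\le\sigma'\le1/2$. Then $\sigma(1-\sigma)\le\sigma'(1-\sigma')$, so
$$1\le\frac{p_j}{p'_j}\le\frac{\sigma'}{\sigma}\le\max_{i\ne j}\frac{p'_i}{p_i}.\qquad\blacksquare$$

Let $\Omega=\{w\in(0,\infty)^k:\sum_iw_i\ge1\}$. The function $\varphi(x)=\log x-2x$ is strictly increasing on $(0,1/2]$ and tends to $-\infty$ at $0$. For $w\in\Omega$, put $a_i=\min\{w_i,1/2\}$ and define $p=R(w)\in\Delta$ as follows.

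- If $\sum_ia_i\ge1$, choose $t\ge0$ and $p_i\in(0,a_i]$ such that
$$\varphi(p_i)=\varphi(a_i)-t\quad(i\in[k]),\qquad\sum_ip_i=1.\tag{3}$$
There is exactly one solution, since $\sum_ip_i$ decreases continuously and strictly from $\sum_ia_i$ to $0$ as $t$ grows.

- If $\sum_ia_i<1$, exactly one index $j$ has $w_j\ge1/2$. There is at least one because $a\ne w$, and two would give $\sum_ia_i\ge1$. Set
$$p_i=w_i\quad(i\ne j),\qquad p_j=1-\sum_{i\ne j}w_i.\tag{4}$$
In this case $p_j>1/2$.

**Theorem 3.** *For all $w,w'\in\Omega$:*

*(i) $R(w)\le w$ coordinatewise, and hence $R(w)=w$ for $w\in\Delta$;*

*(ii) if $R_j(w),R_j(w')\ge1/2$ for some $j$, then $D(R(w),R(w'))\le D(w,w')$;*

*(iii) $D(R(w),R(w'))\le(2-2/k)\,D(w,w')$.*

*Proof.* Part (i) is immediate in (3). In (4), it follows from $\sum_iw_i\ge1$.

For (ii), note that $R_j(w)\ge1/2$ implies $R_i(w)=a_i$ for all $i\ne j$. This is clear in (4), and in (3) the hypothesis forces $t=0$. Truncation at $1/2$ does not increase $D$, so Lemma 1 applies.

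For (iii), we first check that $R$ is continuous. On the relatively closed set $\{\sum_ia_i\ge1\}$, the number $t$ is the unique root of a strictly monotone, jointly continuous equation, so it depends continuously on $w$. The rest of $\Omega$ is covered by the relatively closed sets
$$B_j=\Big\{w\in\Omega:\sum_{i\ne j}w_i\le1/2\Big\}.$$
Formula (4) holds throughout $B_j$. Indeed, if $w\in B_j$ falls under (3), then $\sum_ia_i=1$ and $t=0$, and the two formulas agree. Hence $R$ is continuous.

Put $\delta=D(w,w')$ and $w_i(\theta)=w_i^{1-\theta}(w'_i)^\theta$ for $\theta\in[0,1]$. Then $D(w(\theta),w(\theta'))=\delta|\theta-\theta'|$.

This path may leave $\Omega$. Since $\sum_iw_i(\theta)$ is convex, it does so on at most one interval $(\theta_0,\theta_1)$. The points $w(\theta_0)$ and $w(\theta_1)$ then lie in $\Delta$ and are fixed by $R$, so their images are at distance $\delta(\theta_1-\theta_0)$. By the triangle inequality, it remains to treat a path that stays in $\Omega$.

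Split $[0,1]$ into finitely many intervals, inside each of which every $w_i(\theta)-1/2$ has constant sign. On each interval, $\log a_i$ is affine, with slope $\alpha_i$ satisfying $|\alpha_i|\le\delta$. The function $\sum_ia_i-1$ is a sum of exponentials there, so after a further finite subdivision it too has constant sign, possibly zero. By continuity, it suffices to show that $p(\theta)=R(w(\theta))$ is $(2-2/k)\delta$-Lipschitz inside each interval.

- **Case 1 ($\sum_ia_i<1$).** The index $j$ in (4) is constant, and (ii) gives the Lipschitz constant $\delta$.

- **Case 2 ($\sum_ia_i=1$).** Here $p=a$, which again gives $\delta$.

- **Case 3 ($\sum_ia_i>1$).** Here $k\ge3$ and $t>0$, so $b_i:=1-2p_i>0$ for all $i$. By the implicit function theorem, $p$ and $t$ are smooth in $\theta$.

To finish Case 3, write $y_i=(\log p_i)'$. Differentiating (3) gives
$$y_i=\xi_i-\frac{t'}{b_i},\qquad\text{where }\ \xi_i=\frac{1-2a_i}{1-2p_i}\,\alpha_i.$$
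Since $p_i\le a_i\le1/2$, we have $|\xi_i|\le\delta$. Put $Z=\sum_jp_j/b_j$. The identity $\sum_jp_jy_j=0$ gives $t'=\sum_jp_j\xi_j/Z$, and therefore
$$y_i=\Big(1-\frac{p_i}{b_iZ}\Big)\xi_i-\frac1{b_iZ}\sum_{j\ne i}p_j\xi_j.$$
The first coefficient is nonnegative, so
$$|y_i|\le\delta\Big(1-\frac{p_i}{b_iZ}+\frac{1-p_i}{b_iZ}\Big)=\delta\Big(1+\frac1Z\Big).$$
The factor $1+1/Z$ is the projection norm found in [11]. Finally, $x/(1-2x)$ is convex on $(0,1/2)$, so Jensen's inequality gives $Z\ge k/(k-2)$. Hence $|y_i|\le(2-2/k)\delta$. $\blacksquare$

### B. Extension on a General Graph

Let $d_T(u,v)$ be the least $\varepsilon(\cdot)$-length of a $(u,v)$-path on which $T$ is constant. Define
$$\ell(v)=\max_u\ e^{-d_T(u,v)}\big(1-U_{T(u)}(u)\big),\tag{5}$$
where $u$ ranges over the vertices joined to $v$ by such a path, including $v$ itself.

> **Algorithm 1: Extension with $k$ outputs**
>
> **Input:** $\mathcal G$, $\varepsilon(\cdot)$, $T$, and $p:S\to\Delta$ with $S\supseteq\partial_T(\mathcal G)$.
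>
> 1. For all $i$ and $v$, compute $U_i(v)$ and a seed $s_i(v)$ attaining the minimum in (2).
> 2. If $U_i(s)<p_i(s)$ for some seed $s$ and output $i$, return $\{s,s_i(s)\}$.
> 3. If $\sum_iU_i(v)<1$ for some $v$, return $\{s_1(v),\dots,s_k(v)\}$.
> 4. Compute $\ell$. Set $W_{T(v)}(v)=U_{T(v)}(v)$, and set $W_i(v)=\min\{U_i(v),\ell(v)\}$ for $i\ne T(v)$.
> 5. Return $\tilde p(v)=R(W(v))$ for $v\in V$.

*Proof of Theorem 2.* A pair returned in line 2 violates (1). An $\varepsilon(\cdot)$-DP extension $q$ of the seeds returned in line 3 would satisfy $q_i(v)\le U_i(v)$ for all $i$, which is impossible. So both kinds of returned set are correct.

Suppose both tests pass. Then $U=p$ on $S$, and $U(v)\in\Omega$ for all $v$. We check three properties of $W$.

*First, $W(v)\in\Omega$.* Follow a path from $v$ until it first meets a seed $s$. The query is constant on this path, since every edge across which it changes has both ends in $S$. As $1-U_{T(s)}(s)=1-p_{T(s)}(s)>0$, we get $\ell(v)>0$. Next, either $W(v)=U(v)$, or $W_i(v)=\ell(v)$ for some $i\ne T(v)$. In the latter case, taking $u=v$ in (5) gives
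$$\sum_iW_i(v)\ge U_{T(v)}(v)+\ell(v)\ge1.$$

*Second, $W=p$ on $S$.* For a seed $s$ and $i\ne T(s)$, we have $\ell(s)\ge1-p_{T(s)}(s)\ge p_i(s)=U_i(s)$.

*Third, $D(W(u),W(v))\le\varepsilon(u,v)$ for $u\sim v$.* By (2), each $\log U_i$ changes by at most $\varepsilon(u,v)$ along the edge. If $T(u)=T(v)$, the same holds for $\log\ell$ by (5), and hence for each $\log W_i$. Otherwise both ends are seeds, and $W=U$ at both.

By Theorem 3, $\tilde p$ therefore extends $p$ and satisfies (a) and (b).

For (c), let $u$ attain the maximum in (5), and put $j=T(u)=T(v)$ and $s=s_j(u)$. Every $\varepsilon(\cdot)$-DP mechanism $q$ with $q(s)=p(s)$ has $q_j(u)\le U_j(u)$. Hence
$$1-q_j(v)\ge e^{-d_T(u,v)}(1-q_j(u))\ge\ell(v).$$
Thus $\tilde p_i(v)\le W_i(v)\le\ell(v)\le\operatorname{err}^*(v)$ for $i\ne j$. $\blacksquare$

### C. The Star Graph

In the lower-bound constructions, $k\ge3$ and the budget is a constant $\varepsilon>0$. Call a map between graphs *nonexpanding* if it does not increase $\operatorname{dist}$. Composing an $\varepsilon$-DP mechanism with such a map gives an $\varepsilon$-DP mechanism, as observed in [3]. We also use two standard facts.

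**Lemma 2.** *Let $P,P'\in\Delta$, and let $h\ge2D(P,P')/\varepsilon$ be a positive integer. A path with $h$ edges has an $\varepsilon$-DP mechanism with end values $P$ and $P'$.*

*Proof.* At position $j$, take the vector with entries $P_i^{1-j/h}(P'_i)^{j/h}$ and divide it by its sum. Before division, consecutive vectors are at distance at most $\varepsilon/2$. Division at most doubles this distance. $\blacksquare$

**Lemma 3.** *Let $A\subseteq V$ carry the distance $\operatorname{dist}$ of $\mathcal G$. Every nonexpanding map $\iota$ from $A$ to a finite tree extends to a nonexpanding map on $V$.*

*Proof.* Add one vertex $v$ at a time. Consider the balls in the tree with centers $\iota(a)$ and radii $\operatorname{dist}(a,v)$, for $a\in A$. They meet pairwise by the triangle inequality. Pairwise intersecting subtrees of a tree have a common vertex, and we send $v$ there. $\blacksquare$

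**Theorem 4.** *For every $\varepsilon>0$ and $1\le c<2$, some hypercube carries a $(k-1)$-compatible partial mechanism with no $c\varepsilon$-DP extension.*

*Proof.* Put $h=\lceil2\log(2k)/\varepsilon\rceil$, and choose a positive integer $L$ with $2L/(L+h)>c$. Take a star with $k$ legs, each a path with $L+h$ edges. At the end $s_i$ of leg $i$, give output $i$ the probability $\beta=e^{-2L\varepsilon}/(2k)$, and divide the rest equally among the other outputs.

Omit one seed $s_j$. At depth $t\le L$ on leg $i\ne j$, set
$$q_i=\frac{e^{-(L+t)\varepsilon}}{2k},\qquad q_{i'}=\frac{e^{-(L-t)\varepsilon}}{2k}\quad(i'\notin\{i,j\}),$$
and give the remaining mass to output $j$. These formulas agree at the center. Since $q_j>1/2$, Lemma 1 shows that they respect the budget.

At depth $L$ we have $q_i=\beta$, and all other entries of $q$ and of $p(s_i)$ lie in $[1/(2k),1]$. Lemma 2 therefore completes leg $i$. Keep $q$ constant on leg $j$. This proves $(k-1)$-compatibility on the star.

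Now send each vertex to the edge set of its path from the center. This embeds the star isometrically in the hypercube whose coordinates are its edges. By Lemma 3, the inverse map extends to a nonexpanding map from the hypercube to the star. So the seeds are also $(k-1)$-compatible in the hypercube.

In any extension, some output $i$ has probability at least $1/k$ at the center. If the extension is $c\varepsilon$-DP, then $1/k\le e^{c\varepsilon(L+h)}\beta$. This gives $c\ge2L/(L+h)$, a contradiction. $\blacksquare$

### D. The Histogram Graph

**Definition 6 (Tree-extendibility).** A partial mechanism $p:S\to\Delta$ on a graph $X$ is *tree-extendible* if the following holds. For every finite tree $Y$ and every map $\pi:Y\to X$ sending edges to edges, some $\varepsilon$-DP mechanism on $Y$ equals $p\circ\pi$ on $\pi^{-1}(S)$.

**Theorem 5.** *Let $1\le c<2-2/k$. There is a graph $X$ that, for every sufficiently small $\varepsilon>0$, carries a tree-extendible partial mechanism with no $c\varepsilon$-DP extension.*

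*Proof.* Choose an integer $N\ge2$ such that
$$c':=c\,\frac{(N+1)(N+2)}{N(N-1)}<2-\frac2k.$$
Put $\gamma=2-2/k-c'$, and choose an integer $m>2Nk(k-1)/\gamma$.

*Construction.* Take the histograms $x\in\mathbb Z_{\ge0}^k$ whose size $|x|=\sum_ix_i$ is $m$ or $m+1$. Join each $x$ of size $m$ to $x+e_1,\dots,x+e_k$, where the $e_i$ are the unit vectors. The *rim* is the set of histograms of size $m+1$ with a zero entry. To each rim vertex attach a new path with $N$ edges. The result is a connected graph $X$, and the seeds are the free ends of the attached paths.

On histograms, define
$$f_i(x)=2x_i-\tfrac2k|x|=(2x_i-|x|)+\big(1-\tfrac2k\big)|x|,$$
and keep $f$ constant along each attached path. Then $\sum_if_i=0$ and $\|f\|_\infty\le2(m+1)$. Along a histogram edge, $2x_i-|x|$ changes by $1$ in absolute value. The other term varies by less than $1$ over the whole graph. Hence
$$\|f(u)-f(v)\|_\infty\le\operatorname{dist}(u,v)+1\qquad(u,v\in X).\tag{6}$$

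Put $\eta=\varepsilon(N-1)/(N+1)$. Let $\varepsilon$ be small enough that
$$2(m+1)\eta\le\frac1N,\qquad e^{2\varepsilon\operatorname{diam}X}\Big(1+\frac1N\Big)\le1+\frac2N,\tag{7}$$
where the diameter is counted in edges. For a vector $y$ with zero sum, write $P(y)_i=(1+\eta y_i)/k$. Prescribe $p(s)=P(f(s))$ at each seed.

*Tree-extendibility.* Given $\pi:Y\to X$, choose a root of $Y$. Let $v^{(j)}$ be the $j$-th ancestor of $v$, where $v^{(0)}=v$ and the root is its own parent. Define
$$y(v)=\frac1N\sum_{j=0}^{N-1}f\big(\pi(v^{(j)})\big).$$
The difference between a vertex and its parent telescopes, so (6) gives
$$\|y(v)-y(v^{(1)})\|_\infty=\frac1N\big\|f(\pi(v))-f(\pi(v^{(N)}))\big\|_\infty\le\frac{N+1}N.$$
By (7), $1+\eta y_i\ge1-1/N$ everywhere. Therefore
$$D\big(P(y(v)),P(y(v^{(1)}))\big)\le\eta\,\frac{N+1}{N-1}=\varepsilon.$$
If $\pi(v)$ is a seed, then every $\pi(v^{(j)})$ with $j<N$ lies on its attached path, so $y(v)=f(\pi(v))$. Thus $P\circ y$ is the required mechanism.

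*No extension on $X$.* Suppose $q$ is a $c\varepsilon$-DP extension, and write $q=P\circ y$ with $\sum_iy_i=0$. By (7) and $c<2$, every entry of $q$ is at most $(1+2/N)/k$. The inequality $|a-b|\le\max\{a,b\}\,|\log a-\log b|$ then gives, on each edge,
$$\|y(u)-y(v)\|_\infty\le\frac{c\varepsilon(1+2/N)}\eta=c'.$$

Put $z=y-f$. Its coordinates sum to zero, and it vanishes at the seeds. Since $f$ is constant on the attached paths and $c'<2$, we have $\|z\|_\infty\le2N$ on the rim. Consider
$$\Sigma=\sum_{|x|=m}\sum_{i=1}^k\big(z_i(x+e_i)-z_i(x)\big)=\sum_{|x'|=m+1}\ \sum_{i:\,x'_i>0}z_i(x').$$

There are $M=\binom{m+k-1}{k-1}$ histograms of size $m$. Since $f_i(x+e_i)-f_i(x)=2-2/k$, every term of the first double sum is at most $-\gamma$. So $\Sigma\le-\gamma kM$.

In the second double sum, only rim vertices contribute. Their number is at most $k\binom{m+k-1}{k-2}=k(k-1)M/(m+1)$, and each contributes at least $-2Nk$. Combining the two bounds gives $\gamma\le2Nk(k-1)/(m+1)$, contrary to the choice of $m$. $\blacksquare$

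### E. The Hypercube

A *covering* is a surjective graph map that sends the neighbors of each vertex bijectively onto the neighbors of its image. Coverings compose. The edges between the fibers of two adjacent vertices form a perfect matching.

We use the $\mathbb Z/2$-homology cover [12], [13], in the following form. Fix a vertex $o$ of a connected graph $X$. For a walk from $o$ to $v$, record the set $F$ of edges used an odd number of times. The odd-degree vertices of $F$ form the symmetric difference $\{o\}\triangle\{v\}$, so $F$ determines its endpoint $\pi(F)=v$. Let $\widehat X$ have all such sets $F$ as vertices, with $F$ joined to $F\triangle\{e\}$ for each edge $e$ at $\pi(F)$.

**Lemma 4.** *The graph $\widehat X$ is a connected subgraph of the hypercube $\{0,1\}^{E(X)}$, and $\pi$ is a covering. The girth of $\widehat X$ is at least twice that of $X$.*

*Proof.* The first two claims follow from the construction. A cycle in $\widehat X$ projects to a closed walk that never immediately reverses an edge. The edges of this walk therefore contain a cycle of $X$. Each of them is used an even number of times, hence at least twice. $\blacksquare$

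**Theorem 6.** *Let $p$ be tree-extendible on $X$, and let $r\ge2$. Some hypercube, with the same budget $\varepsilon$, carries an $r$-compatible partial mechanism $\hat p$ with the following property. If $\hat p$ has a $c\varepsilon$-DP extension, then so does $p$.*

*Proof.* By Lemma 2, there is an integer $h\ge1$ such that every value of $p$ can be joined to the uniform distribution by an $\varepsilon$-DP path with $h$ edges. Define $\rho_0=0$ and $\rho_{j+1}=2\rho_j+2h$.

Iterating Lemma 4 gives a finite connected covering $\pi':X'\to X$ whose girth exceeds $r\rho_{r^2}$. Apply the construction once more to get $\pi:\widehat{X'}\to X'$, with $\widehat{X'}$ inside the hypercube $\{0,1\}^{E(X')}$. Put $\Pi=\pi'\circ\pi$, and prescribe $\hat p=p\circ\Pi$ on $\Pi^{-1}(S)$.

*Extensions descend.* Given a $c\varepsilon$-DP extension of $\hat p$, assign to $x\in X$ its average over the fiber $\Pi^{-1}(x)$. This extends $p$. Fibers of adjacent vertices are perfectly matched by hypercube edges. Summing the privacy inequalities over this matching shows that the average is $c\varepsilon$-DP.

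*Compatibility.* Let $A$ be a set of at most $r$ seeds of $\hat p$. They determine fewer than $r^2$ Hamming distances. So some interval $(\rho_j,\rho_{j+1}]$ with $j<r^2$ contains none of them. Put $\rho=\rho_j$. Then "distance at most $\rho$" is an equivalence relation on $A$, and seeds in different classes are more than $2\rho+2h$ apart.

Fix a class and a representative $F_0$. For $F$ in this class, the edge set $F\triangle F_0$ has at most $\rho$ edges, so it contains no cycle of $X'$. Its odd-degree vertices form $\{\pi(F)\}\triangle\{\pi(F_0)\}$. It is therefore a path from $\pi(F_0)$ to $\pi(F)$, possibly of length zero.

The union of these paths is connected and has at most $r\rho$ edges, so it is a tree. In this tree, the distance between $\pi(F)$ and $\pi(F')$ is
$$|(F\triangle F_0)\triangle(F'\triangle F_0)|=|F\triangle F'|.$$
By tree-extendibility applied to $\pi'$, this tree has an $\varepsilon$-DP mechanism with value $\hat p(F)$ at $\pi(F)$, for every $F$ in the class.

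Take disjoint copies of these trees, one for each class. Join the vertex $\pi(F_0)$ of each copy to a common new vertex by a path with $h$ edges. The result is a tree $Y$. Give the new vertex the uniform distribution. By the choice of $h$, the mechanisms on the copies extend to an $\varepsilon$-DP mechanism $q$ on $Y$.

Send each $F\in A$ to $\pi(F)$ in the copy for its class. This preserves distances within a class. Images of seeds in different classes are at most $2\rho+2h$ apart, so the map is nonexpanding. By Lemma 3, it extends to a nonexpanding map on the whole hypercube. Its composition with $q$ is an $\varepsilon$-DP extension of $\hat p|_A$. $\blacksquare$

*Proof of Theorem 1.* Let $r\ge k$. Run Algorithm 1 with a constant query on an $r$-compatible partial mechanism. It cannot return a set of seeds, so it returns a $(2-2/k)\varepsilon(\cdot)$-DP extension. This settles $k=2$. For $k\ge3$, Theorems 5 and 6 rule out every smaller factor, and the threshold on $\varepsilon$ in Theorem 5 does not depend on $r$.

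Let $2\le r<k$. The upper bound is that of [8]. By (1), $U=p$ on $S$, and dividing $U(v)$ by its sum gives a $2\varepsilon(\cdot)$-DP extension. Theorem 4 rules out every smaller factor. $\blacksquare$

Finally, we consider the cost of Algorithm 1. Each $\log U_i$ is obtained by one multi-source run of Dijkstra's algorithm, with initial labels $\log p_i(s)$. One more run, on the edges where $T$ is constant, gives $-\log\ell$. Its initial labels are $-\log(1-U_{T(u)}(u))$, at the vertices where $U_{T(u)}(u)<1$. The algorithm thus uses $O(k(|E|+|V|\log|V|))$ operations on real numbers and $|V|$ evaluations of $R$. Each evaluation is either the explicit formula (4) or the monotone equation (3) for $t$, which bisection solves to any prescribed accuracy.
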